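# One Excess Loss, One Exact Margin: Sharp CMI Error Bounds for Causal Discovery in Event Sequences

Claude

*Autonomous unpublished manuscript*

## Abstract

An autoregressive model of an event sequence can serve as a conditional independence test. Math (2026) bounds the error of the resulting conditional mutual information (CMI) by $O(\sqrt\epsilon\ln(1/\epsilon))$, where $\epsilon$ is the excess cross-entropy, and recovers the causal edges whose CMI exceeds a margin of that order. We give sharp forms of both results. Let $\delta$ bound the relative entropy of a query, so that $\delta=2\epsilon$ under teacher forcing. The CMI error is at most $\sqrt{2V\delta}+\frac13\delta\ln\frac1\delta+3\delta$, where $V\le1$ is computable from the model and vanishes with its CMI. The first term is optimal for every model, and the coefficient $\frac13$ cannot be lowered. We then determine exactly how much true CMI a model can hide, given one eigenvalue statistic. Thresholding this statistic attains, for every $\delta\le0.095$, the smallest margin possible for a model-based rule. That margin is the binary entropy of the solution $b$ of $b(1-b)^{(1-b)/b}=e^\delta-1$. It is at most $e\,\delta\ln\frac1\delta$, and is asymptotic to this value.

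## 1 Introduction

Fault logs and clinical records are long sequences over large vocabularies, and their users want to know which events brought about which others. The seq2cause framework of Math [1] answers this with a frozen next-token model. It computes the CMI between a candidate cause and a binary target, and keeps the edge when the CMI is large.

The main theorem of [1] states that, for a model with excess cross-entropy $\epsilon$, the $N$-particle estimate satisfies

$$\limsup_{N\to\infty}|\hat I_N-I|\le2\Phi\big(\sqrt{\epsilon/2}\big),\qquad \Phi(x)=x\ln2+(1+x)\,h\Big(\frac x{1+x}\Big),\tag{1}$$

where $h$ is the binary entropy. Graph recovery follows when every edge has CMI above $4\Phi(\sqrt{\epsilon/2})$. At $\epsilon=0.01$ this margin is $1.24$ nats, while a binary target carries at most $\ln2\approx0.69$ nats. We ask what a given loss can certify at best. We prove the following.

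- **A sharp CMI error bound.** Theorem 1 replaces (1), for the same estimator, by a bound that adapts to the strength of the dependence. Its two leading terms have optimal constants.
- **An exact spectral bound.** Theorem 2 gives the largest true CMI compatible with a given loss and a given value of an eigenvalue statistic. It is attained for all parameter values.
- **The optimal faithfulness margin.** Theorem 3 gives a test and an exactly matching impossibility result. In terms of the per-step loss, the optimal margin is $(2e+o(1))\,\epsilon\ln(1/\epsilon)$. If the loss is bounded in every context, the logarithm disappears (Theorem 4).

## 2 Related Work

**Autoregressive Causal Discovery.** The use of excess cross-entropy to control causal identification error is due to Math and Lienhart [2] and Math [1]. We take the setting, the estimator and the randomization of mediators from these papers. Their margin condition is a form of strong faithfulness [3].

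**Continuity Bounds.** Bound (1) combines Pinsker's inequality with Winter's continuity bound [4]. Reeb and Wolf [5] compare entropy differences directly with relative entropy. Tan and Tan [6] bound differences of conditional entropies by the angle $\arccos F$, where $F$ is the fidelity. Applied twice, their theorem bounds the CMI error by

$$4\ln(1+\sqrt2)\arccos e^{-\delta/2}\approx3.53\sqrt\delta.\tag{2}$$

This already removes the logarithm from (1), but it leaves a margin of order $\sqrt\delta$. Theorem 1 uses the method of Gourgoulias et al. [7], who bound the bias of linear functionals over a relative entropy ball through concentration inequalities.

**Testing Mutual Information.** Sample-based tests are studied in [8–11]. Flammia and O'Donnell [9] show that mutual information is $O(H^2\ln(en/H^2))$, where $H$ is the Hellinger distance to the product of the marginals and $n$ is the alphabet size. The order $\delta\ln(1/\delta)$ is implicit in this inequality, so we do not claim the order alone as new. Our contribution is the exact margin, a test that attains it, and the converse.

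**Spectral Measures of Dependence.** Lapidoth and Pfister [12] express their Rényi information of order $\frac12$ through the top singular value of the entrywise square root of a joint law. Our statistic is a conditional version of that quantity. They also relate the orders above one to maximizing mutual information under a relative entropy penalty. The case $\delta=0$ of Theorem 2 follows from Holevo's bound [13]. Lemma 1 is a pure-state form of data processing for the sandwiched Rényi divergence [14, 15], and we prove it by Beigi's interpolation method [14].

## 3 Notations and Background

All alphabets are finite and logarithms are natural. We write $\bar x=1-x$ and $\phi(r)=r\ln r-r+1$. Relative entropy is $D$, and $d(x\|y)=D(\mathrm{Bern}(x)\|\mathrm{Bern}(y))$. We use the Donsker–Varadhan inequality

$$\mathbb E_Pf\le D(P\|Q)+\ln\mathbb E_Qe^f.\tag{3}$$

For a law $P$ of a history $Z$, a cause $E$ and a target $T\in\{0,1\}$, let $I(P)=I_P(T;E\mid Z)$. The alphabets of $Z$ and $E$ may have any size.

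The *copy law* $\mathsf C_p$ has $Z$ constant and $E=T\sim\mathrm{Bern}(p)$. It satisfies $I(\mathsf C_p)=h(p)$ and $D(\mathsf C_p\|\mathsf C_q)=d(p\|q)$.

## 4 Problem Formulation

**Data-Generating Process.** Events $X_0,\dots,X_L\in\mathcal X$ are generated in time order, followed by binary outcomes. As in [1], we assume temporal precedence and causal sufficiency. Given an observed sequence $(x_0,\dots,x_L)$, a target $T$ is an indicator $\mathbf 1[X_{t'}=x_{t'}]$ or an outcome. For an earlier position $t$, we call $t\to T$ an *edge* if the mechanism generating $T$ depends on $X_t$.

**Queries.** To examine $t\to T$, put $Z=X_{<t}$ and $E=\mathbf 1[X_t=x_t]$. The mediators $M$, which are the events between position $t$ and the target, are drawn from a fixed proposal independently of $(Z,X_t)$.

Let $P$ be the law of $(Z,E,T)$ when $X_t$ and $T$ follow the true mechanisms, and let $Q$ be its law when they follow the model. Under *teacher forcing*, $Z$ has its true law in both. A non-edge has $I(P)=0$, since $T$ is then generated from $(Z,M)$ alone.

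The estimator $\hat I_N$ averages $I_Q(T;E\mid Z=z)$ over $N$ independent histories drawn from $Q_Z$. We take the averages over $X_t$ and $M$ to be exact. By the strong law, the left side of (1) equals $|I(Q)-I(P)|$ almost surely.

**Definition 1 (Margin).** A rule is *model-based* if its decision on a query depends only on the model, the law of the histories and the stated loss bound. It has *margin* $\gamma$ if it includes no non-edge and includes every edge with $I(P)>\gamma$.

A rule with margin $\gamma$ recovers the whole graph whenever every edge has CMI above $\gamma$.

## 5 The Sharp Prediction–Causality Bounds

### 5.1 Assumptions and $\epsilon$-Oracle Model

**Assumption 1 ($\epsilon$-Oracle).** Every prediction step in a query has conditional relative entropy at most $\epsilon$, averaged over the true law of its context in that query.

We say that a query has *budget* $\delta$ if $D(P\|Q)\le\delta$. By the chain rule and data processing, Assumption 1 gives $\delta=2\epsilon$ under teacher forcing. It gives $\delta=(t+2)\epsilon$ if the history is sampled from the model.

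**Remark 1 (What the Budget Must Contain).** The budget is measured after projection onto $(Z,E,T)$. It therefore keeps the benefit of binary projection noted in [1]. The error on the cause must be counted, because all copy laws share one target mechanism.

Errors in sampled histories must be counted too. Let the history consist of independent bits, with mean $(1+y)/2$ in truth and $(1-y)/2$ in the model, where $y>0$. In both, let $X_t$ be a fair bit, and let $T=X_t$ if the history has a majority of ones and $T=0$ otherwise. Then $\epsilon=O(y^2)$, but $I(P)\to\ln2$ and $I(Q)\to0$ as $t\to\infty$. We therefore read (1) under teacher forcing, as its proof in [1] does.

### 5.2 Sample-Level: The CMI Error

Define the model's information density and its variance by

$$\iota=\ln\frac{Q(T\mid Z,E)}{Q(T\mid Z)},\qquad V=\mathrm{Var}_Q(\iota).$$

**Theorem 1 (Sharp CMI Error Bound).** *If $D(P\|Q)\le\delta$ and $0<\delta\le1$, then*

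$$\boxed{\;|I(P)-I(Q)|\le\sqrt{2V\delta}+\tfrac13\,\delta\ln\tfrac1\delta+3\delta.\;}\tag{4}$$

*For every $\Lambda\ge0$,*

$$V\le\min\big\{1,\ (\Lambda+2)\big(I(Q)+2e^{-\Lambda}\big)\big\}.\tag{5}$$

*For every fixed $Q$, the supremum of $|I(P)-I(Q)|$ over $D(P\|Q)\le\delta$ is $\sqrt{2V\delta}+o(\sqrt\delta)$ as $\delta\to0$. Inequality (4) is false with any coefficient smaller than $\frac13$, whatever constant replaces $3$.*

*(Proof Sketch)* The true CMI is within $\delta$ of the linear functional $\mathbb E_P\iota$. We truncate $\iota$ and apply Bernstein's bound inside (3). All full proofs are in Appendix B.

For $\delta\le0.04$, the right side of (4) is at most $2.3\sqrt\delta$. This is below (2), and below (1) with $\epsilon=\delta/2$. For larger $\delta$, both earlier bounds exceed $\ln2$ and are vacuous.

The gain is greatest for weak dependence. Taking $\Lambda=\ln(2/I(Q))$ in (5) shows that the error is

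$$O\Big(\sqrt{\delta\,I(Q)\ln\tfrac2{I(Q)}}+\delta\ln\tfrac2\delta\Big).$$

### 5.3 Sample-Level: The Spectral Primitive

For each history $z$, form the matrix $A_z(j,k)=\sqrt{Q(E=j,T=k\mid z)}$. The $2\times2$ matrix $\rho_z=A_z^\top A_z$ is positive semidefinite with trace one. Let $s_z\in[0,\frac12]$ be its smaller eigenvalue, and set

$$S(Q)=\mathbb E_Q\,s_Z.$$

For a binary cause, $s_z=\frac12\big(1-\sqrt{1-4(\det A_z)^2}\big)$. It uses the same four probabilities as the CMI, so it needs no further model calls.

For $s\in[0,\frac12]$, put $\kappa=\sqrt s+\sqrt{\bar s}$ and $s^*=\sqrt s/\kappa\in[s,\frac12]$. For $\delta\ge0$, define

$$\Psi(s,\delta)=\begin{cases}h(b),\ \text{ where } b\in[s,s^*]\text{ solves }d(b\|s)=\delta,&\delta\le d(s^*\|s),\\[2pt]\min\{\ln2,\ \delta+2\ln\kappa\},&\delta>d(s^*\|s).\end{cases}$$

**Theorem 2 (Exact Spectral Bound).** *If $S(Q)\le s\le\frac12$ and $D(P\|Q)\le\delta$, then*

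$$I(P)\le\Psi(s,\delta).$$

*For every $s\in[0,\frac12]$ and $\delta\ge0$, equality holds for some such pair with $Z$ constant, $E$ binary and $S(Q)=s$.*

*(Proof Sketch)* We compare the target with a reference predictor that ignores the cause and is built from the eigenvectors of $\rho_z$. An interpolation inequality makes the exponentiated cost of this predictor linear in $\rho_z$, so only $S(Q)$ remains after averaging.

### 5.4 Sample-Level Soundness

For $0<\delta\le\ln2$, the *spectral rule* includes an edge if and only if $S(Q)>1-e^{-\delta}$. Define

$$\Delta(\delta)=\Psi(1-e^{-\delta},\delta).$$

**Theorem 3 (Optimal Sample-Level Soundness).** *Consider queries with budget $\delta$.*

1. *For $0<\delta\le\ln2$, the spectral rule has margin $\Delta(\delta)$.*
2. *For $0<\delta\le0.095$,*
$$\boxed{\;\Delta(\delta)=h(b),\qquad b(1-b)^{(1-b)/b}=e^\delta-1.\;}\tag{6}$$
*In this range $\Delta(\delta)\le e\,\delta\ln\frac1\delta$, and the ratio of the two sides tends to $1$ as $\delta\to0$.*
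3. *For $0<\delta\le0.095$, no model-based rule has a margin smaller than $\Delta(\delta)$.*

*(Proof Sketch)* A non-edge forces $S(Q)\le1-e^{-\delta}$, and Theorem 2 then applies. For the converse, a single copy law is within budget of both a non-edge and an edge of strength $\Delta(\delta)$.

Part 1 uses only that non-edges have zero CMI. It therefore holds for any notion of edge with that property.

**Corollary 1 (Per-Step Loss).** *Let $|\mathcal X|\ge3$. Under Assumption 1 and teacher forcing, the optimal margin of a model-based rule is $(2e+o(1))\,\epsilon\ln\frac1\epsilon$ as $\epsilon\to0$.*

The estimator of [1] is nearly optimal once its threshold is lowered.

**Corollary 2 (Exact Noise Floor).** *For $0<\delta\le\ln2$, the largest value of $I(Q)$ on a non-edge with budget $\delta$ is $h(1-e^{-\delta})$. Including an edge when $I(Q)$ exceeds this value has margin $(\sqrt2+\frac43+o(1))\,\delta\ln\frac1\delta$.*

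Here $\sqrt2+\frac43\approx2.748$, against the optimum $e\approx2.718$. The limit $N\to\infty$ can also be removed.

**Corollary 3 (Finitely Many Particles).** *Let $0<\delta<\delta'<\ln2$, $a=1-e^{-\delta}$ and $a'=1-e^{-\delta'}$. Suppose there are $m$ candidate edges, each with budget $\delta$, and every true edge has $I(P)>\Delta(\delta')$. Include a candidate when the mean of $s_Z$ over $N$ independent histories from $Q_Z$ exceeds $(a+a')/2$. The whole graph is recovered with probability at least $1-\alpha$ provided*

$$N\ge\frac{4a'}{(a'-a)^2}\ln\frac m\alpha.$$

For a fixed ratio $\delta'/\delta$, this is $O(\delta^{-1}\ln(m/\alpha))$ particles, whatever the vocabulary size.

### 5.5 Uniform Oracles

The oracle condition of [1] can also be read as holding in every context. The upper bounds above remain valid under that reading, and a smaller margin becomes possible. For a value $w$ of $(Z,M)$, let $v(w,x)$ and $u(w,x)$ be the true and predicted probabilities of $T=1$ given $w$ and $X_t=x$.

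**Assumption 2 (Uniform Oracle).** For all $w$ and $x$, $d(v(w,x)\|u(w,x))\le\epsilon_T$.

**Theorem 4 (Soundness under a Uniform Oracle).** *Exclude an edge if and only if, for every $w$, some $p_w\in[0,1]$ satisfies $d(p_w\|u(w,x))\le\epsilon_T$ for all $x\in\mathcal X$. Under Assumption 2, this rule has margin*

$$\frac8{e\ln2}\,\epsilon_T\le4.25\,\epsilon_T.$$

*Every model-based rule needs margin at least $(4-o(1))\,\epsilon_T$ as $\epsilon_T\to0$.*

*(Proof Sketch)* If the edge is excluded, all true target laws in a context lie near a common law. The channel from cause to target then has small capacity.

## 6 Numerical Comparison

The table evaluates the margins in nats, with $\delta=2\epsilon$ and $\epsilon_T=\epsilon$. A margin above $\ln 2$ is vacuous.

| $\epsilon$ | $4\Phi(\sqrt{\epsilon/2})$, from [1] | $\Delta(2\epsilon)$, Thm. 3 | $4.25\epsilon$, Thm. 4 (Assumption 2) |
|---|---|---|---|
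| $10^{-2}$ | 1.24 | 0.209 | 0.0425 |
| $10^{-3}$ | 0.492 | 0.0337 | 0.00425 |
| $10^{-4}$ | 0.188 | 0.00463 | 0.000425 |

## 7 Conclusion

An excess loss of $\epsilon$ can shift a large CMI by order $\sqrt\epsilon$, and Theorem 1 gives the exact constant. It can hide an edge only if the CMI of that edge is at most about $2e\,\epsilon\ln(1/\epsilon)$. A $2\times2$ eigenvalue, computed from probabilities the model already supplies, attains this limit.

## Appendix A: Limitations

**Range of Exactness.** For $0.095<\delta\le\ln2$, we show only that the optimal margin lies between $\Delta(0.095)>0.54$ and $\Delta(\delta)\le\ln2$. In Theorem 4, our constants $4$ and $4.25$ do not match.

**Scope.** The lower bounds concern model-based rules. They do not cover rules that also receive many fresh samples of the cause and target. We do not treat the population-level MDL criterion of [1].

**Randomized Contexts.** For lagged queries, Assumption 1 concerns contexts with randomized mediators. The ordinary validation loss does not certify accuracy in those contexts.

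## Appendix B: Proofs

A finite budget implies $P\ll Q$, so every function defined on the support of $Q$ is defined $P$-almost surely.

### B.1 Proof of Thm. 1 (Sharp CMI Error Bound)

**Linearization.** Expanding the logarithms gives

$$I(P)-\mathbb E_P\iota=\mathbb E_PD(P_{T|Z,E}\|Q_{T|Z,E})-\mathbb E_PD(P_{T|Z}\|Q_{T|Z}).$$

By the chain rule and data processing, both terms on the right lie in $[0,\delta]$. Hence

$$|I(P)-\mathbb E_P\iota|\le\delta.\tag{7}$$

Since $Q(k\mid z,j)\le1$ and $T$ is binary,

$$\mathbb E_Qe^{\iota}\le\sum_{z,k:\,Q(z,k)>0}\frac{Q(z,k)}{Q(k\mid z)}\le2,\qquad\mathbb E_Qe^{-\iota}\le\sum_{z,j,k}Q(z,j)\,Q(k\mid z)=1.\tag{8}$$

**Truncation.** Let $W=\pm(\iota-I(Q))$, with either sign. Then $\mathbb E_QW=0$ and $\mathbb E_QW^2=V$. By (8) and $0\le I(Q)\le\ln2$, we also have $\mathbb E_Qe^W\le2$.

Put $B=\ln(6/\delta)$ and $f=\min(W,B)$, so that $\mathbb E_Qf\le0$ and $\mathbb E_Qf^2\le V$. The function $(e^y-1-y)/y^2$ is increasing on $\mathbb R$ and is at most $1/(2(1-y/3))$ on $(0,3)$. For $0<\lambda<3/B$, it follows that

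$$\ln\mathbb E_Qe^{\lambda f}\le\frac{\lambda^2V}{2(1-\lambda B/3)}.$$

Apply (3) to $\lambda f$ with $1/\lambda=B/3+r$, and take the infimum over $r>0$:

$$\mathbb E_Pf\le\inf_{r>0}\Big(\frac{B\delta}3+\delta r+\frac V{2r}\Big)=\frac{B\delta}3+\sqrt{2V\delta}.$$

For the remainder, $e^{W-f}\le1+e^{W-B}$, so (3) gives $\mathbb E_P(W-f)\le\delta+2e^{-B}=4\delta/3$. Adding these two bounds to (7) proves (4), because $1+\frac43+\frac13\ln6<3$.

**Variance.** From $y^2\le e^y+e^{-y}-2$ and (8), we get $V\le\mathbb E_Q\iota^2\le1$.

For the second bound in (5), we use

$$r\ln^2r\le\big(2+(\ln r)_+\big)\phi(r),\qquad r\ge0.\tag{9}$$

For $r\le1$, the difference $2\phi(r)-r\ln^2r$ has derivative $-\ln^2r$ and vanishes at $1$, so it is nonnegative. For $r=e^y\ge1$, the difference is $(y-2)e^y+y+2=\sum_{n\ge3}(n-2)y^n/n!\ge0$.

Let $Q^\perp(z,j,k)=Q(z,j)Q(k\mid z)$ and $r=Q/Q^\perp$. Then $I(Q)=\mathbb E_{Q^\perp}\phi(r)$ and $\mathbb E_Q\iota^2=\mathbb E_{Q^\perp}r\ln^2r$. By (9), and since $\phi(r)\le r\ln r$ for $r\ge1$,

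$$V\le(\Lambda+2)I(Q)+\mathbb E_Q\big[\iota\,(\iota-\Lambda)_+\big].$$

By (8) and Markov's inequality, $Q(\iota>y)\le2e^{-y}$. The last expectation is therefore at most

$$\int_\Lambda^\infty(2y-\Lambda)\,2e^{-y}\,dy=2(\Lambda+2)e^{-\Lambda}.$$

This proves (5).

**Optimality of the first term.** Fix $Q$. If $V=0$, the claim follows from (4). Otherwise let $W=\iota-I(Q)$ and $P_\tau=(1+\tau W)Q$, which is a law for small $\tau>0$. Then

$$D(P_\tau\|Q)=\tfrac12\tau^2V+O(\tau^3),\qquad\mathbb E_{P_\tau}\iota=I(Q)+\tau V.$$

For small $\delta$, choose $\tau\sim\sqrt{2\delta/V}$ so that the divergence equals $\delta$. By (7), $I(P_\tau)-I(Q)\ge\tau V-\delta=\sqrt{2V\delta}-o(\sqrt\delta)$.

**Optimality of the second term.** Fix $\tau>0$. Take $Q=\mathsf C_\eta$, $P=\mathsf C_{(1+\tau)\eta}$ and $\delta=D(P\|Q)$. As $\eta\to0$,

$$\delta\sim\eta\,\phi(1+\tau),\qquad V=\eta\bar\eta\ln^2\frac{\bar\eta}\eta,\qquad I(P)-I(Q)\sim\tau\eta\ln\frac1\eta.$$

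Consequently

$$\frac{I(P)-I(Q)-\sqrt{2V\delta}}{\delta\ln(1/\delta)}\longrightarrow\frac{\tau-\sqrt{2\phi(1+\tau)}}{\phi(1+\tau)}.$$

Since $\phi(1+\tau)=\tau^2/2-\tau^3/6+O(\tau^4)$, this limit tends to $\frac13$ as $\tau\to0$. A term of order $\delta$ does not affect it. ∎

### B.2 Proof of Thm. 2 (Exact Spectral Bound)

**Lemma 1 (Interpolation).** *Let $\sigma$ be a real positive definite matrix of trace one, with diagonal $c$. Let $v\ll u$ be probability vectors, and let $\psi=\sqrt u$ entrywise. For $0<\lambda\le1$,*

$$\lambda D(v\|c)-D(v\|u)\le\ln\langle\psi,\sigma^{-\lambda}\psi\rangle.$$

*Proof.* Put $y=\sigma^{-\lambda/2}\psi$ and

$$F(\zeta)=\sum_{k:\,v_k>0}v_k^{(1+\zeta)/2}\,c_k^{-\zeta/2}\,(\sigma^{\zeta/2}y)_k.$$

This function is entire and is bounded on the strip $0\le\Re\zeta\le1$.

If $\Re\zeta=0$, then $\sigma^{\zeta/2}$ is unitary, and Cauchy–Schwarz gives $|F(\zeta)|\le\|y\|$. If $\Re\zeta=1$, then row $k$ of $\sigma^{\zeta/2}$ has norm $\sqrt{c_k}$, so $|F(\zeta)|\le\sum_kv_k\|y\|=\|y\|$. Hadamard's three-lines theorem gives $|F(\lambda)|\le\|y\|$.

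On the other hand, by Jensen's inequality,

$$F(\lambda)=\sum_{k:\,v_k>0}v_k\Big(\frac{v_k}{c_k}\Big)^{\lambda/2}\Big(\frac{u_k}{v_k}\Big)^{1/2}\ge\exp\Big(\frac\lambda2D(v\|c)-\frac12D(v\|u)\Big).$$

The lemma follows because $\|y\|^2=\langle\psi,\sigma^{-\lambda}\psi\rangle$. ∎

**A family of bounds.** Fix $0<\lambda\le1$ and $0<\beta\le\frac12$. Let $\sigma_z$ have the same orthonormal eigenvectors as $\rho_z$, with eigenvalues $\beta,\bar\beta$ in place of $s_z,1-s_z$. Its diagonal $c_z$ is a law for $T$ that depends only on $z$. Therefore

$$I(P)\le\sum_{z,j}P(z,j)\,D(P_{T|z,j}\|c_z).$$

Let $\psi_{zj}=\sqrt{Q_{T|z,j}}$, so that $\rho_z=\sum_jQ(j\mid z)\,\psi_{zj}\psi_{zj}^\top$. The chain rule, Lemma 1 and then (3) give

$$\begin{aligned}\lambda I(P)-D(P\|Q)&\le\sum_{z,j}P(z,j)\ln\langle\psi_{zj},\sigma_z^{-\lambda}\psi_{zj}\rangle-D(P_{ZE}\|Q_{ZE})\\&\le\ln\sum_zQ(z)\,\mathrm{tr}(\rho_z\sigma_z^{-\lambda})\\&=\ln\big(S(Q)\,\beta^{-\lambda}+(1-S(Q))\,\bar\beta^{-\lambda}\big).\end{aligned}$$

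Since $\beta\le\frac12$, the last expression is nondecreasing in $S(Q)$. Thus

$$\lambda I(P)\le\delta+\ln\big(s\beta^{-\lambda}+\bar s\bar\beta^{-\lambda}\big).\tag{10}$$

**Choice of parameters.** We always have $I(P)\le\ln2$. There are four cases.

- If $s=0$, take $\lambda=1$ and let $\beta\to0$. This gives $I(P)\le\delta$.
- If $s>0$ and $\delta=0$, take $\beta=s$, divide by $\lambda$ and let $\lambda\to0$. This gives $I(P)\le h(s)$.
- If $s>0$ and $\delta>d(s^*\|s)$, take $\lambda=1$ and $\beta=s^*$. The argument of the logarithm is $\kappa^2$, so $I(P)\le\delta+2\ln\kappa$.
- If $0<\delta\le d(s^*\|s)$, then $0<s<b\le s^*<\frac12$. Take $\beta=b$, and define $\lambda$ by $(\bar b/b)^{1+\lambda}=\bar s/s$.

In the last case $\lambda\in(0,1]$, because $((1-s^*)/s^*)^2=\bar s/s$. Put $G=s\,b^{-1-\lambda}=\bar s\,\bar b^{-1-\lambda}$. The argument of the logarithm in (10) is $Gb+G\bar b=G$. Averaging the two expressions for $\ln G$ with weights $b$ and $\bar b$ gives

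$$\ln G=b\ln s+\bar b\ln\bar s+(1+\lambda)h(b)=\lambda h(b)-d(b\|s)=\lambda h(b)-\delta.$$

So (10) gives $I(P)\le h(b)$. In all cases $I(P)\le\Psi(s,\delta)$.

**Attainment.** If $\delta\le d(s^*\|s)$, take $Q=\mathsf C_s$ and $P=\mathsf C_b$.

Otherwise, let $R_\vartheta$ be the rotation by $\vartheta\in[0,\pi/4]$, and put

$$A=R_\vartheta\,\mathrm{diag}(\sqrt{\bar s},\sqrt s)\,R_\vartheta^\top,$$

with rows and columns indexed by $\{0,1\}$. Its entries are nonnegative and their squares sum to one. Hence $Q(j,k)=A_{jk}^2$ is a law, and $S(Q)=s$.

The trace of $A$ is $\kappa$. As $\vartheta$ increases, $p=A_{11}/\kappa$ moves continuously from $s^*$ to $\frac12$. Since $Q(1,1)=\kappa^2p^2$ and $Q(0,0)=\kappa^2\bar p^2$, we have $D(\mathsf C_p\|Q)=h(p)-2\ln\kappa$. At $\vartheta=0$ this reads

$$d(s^*\|s)=h(s^*)-2\ln\kappa.\tag{11}$$

Thus $\Psi(s,\delta)\in[h(s^*),\ln2]$, and we can choose $\vartheta$ with $h(p)=\Psi(s,\delta)$. Then $P=\mathsf C_p$ satisfies $D(P\|Q)\le\delta$ and $I(P)=\Psi(s,\delta)$. ∎

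### B.3 Proof of Thm. 3 (Optimal Sample-Level Soundness)

Write $a=1-e^{-\delta}$.

**Part 1.** Suppose $I(P)=0$, so that $E$ and $T$ are independent given $Z$ under $P$. The operator norm of $A_z$ is $\sqrt{1-s_z}$. By Jensen's inequality and Cauchy–Schwarz,

$$\begin{aligned}e^{-\delta/2}\le\sum\sqrt{PQ}&=\sum_z\sqrt{P(z)Q(z)}\,\big\langle\sqrt{P_{E|z}},\,A_z\sqrt{P_{T|z}}\big\rangle\\&\le\sum_z\sqrt{P(z)Q(z)(1-s_z)}\le\sqrt{1-S(Q)}.\end{aligned}$$

Hence $S(Q)\le a$, and no non-edge is included. Conversely, if a candidate is excluded, then $S(Q)\le a$, and Theorem 2 gives $I(P)\le\Delta(\delta)$.

**Part 2.** Take $s=a$ in the definition of $\Psi$. Since $1-s^*=e^{-\delta/2}/\kappa$, equation (11) gives

$$d(s^*\|a)-\delta=h(s^*)+2\ln(1-s^*).$$

The function $h(x)+2\ln(1-x)$ is concave and vanishes at $0$. It is positive at $0.24$, because $h(0.24)>0.551$ and $2\ln0.76>-0.549$. It is therefore nonnegative on $[0,0.24]$. For $\delta\le0.095$,

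$$\Big(\frac{s^*}{1-s^*}\Big)^2=e^\delta-1<0.0997<\Big(\frac{0.24}{0.76}\Big)^2.$$

So $s^*<0.24$, and the first branch of $\Psi$ applies. Thus $\Delta(\delta)=h(b)$, where $b>a$ and $d(b\|a)=\delta=-\ln\bar a$.

This equation rearranges to $h(b)/b=\ln(\bar a/a)$, which is (6). The solution is unique because $h(b)/b$ is strictly decreasing.

Next, $d(x\|a)\ge x\ln(x/a)-x+a$, and the right side decreases in $a$ on $(0,x)$. Taking $x=e\delta$ and using $a\le\delta$ gives $d(e\delta\|a)\ge\delta$. Hence $b\le e\delta$, and

$$h(b)\le b\ln(e/b)\le e\,\delta\ln(1/\delta).$$

As $\delta\to0$, we have $b\to0$, and (6) gives $b\sim e\delta$. Therefore $h(b)\sim e\,\delta\ln(1/\delta)$.

**Part 3.** Let the model be $Q=\mathsf C_a$, and consider two truths. The first is $P_0=\mathsf C_0$, generated by the constant mechanism $T=0$, which is a non-edge. The second is $P_1=\mathsf C_b$, generated by $T=E$, which is an edge with CMI $\Delta(\delta)$. We have

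$$D(P_0\|Q)=-\ln\bar a=\delta=d(b\|a)=D(P_1\|Q).$$

A model-based rule receives the same input in both cases. It either includes the non-edge or misses the edge. If it is randomized, the two error probabilities sum to one. ∎

**Remark 2 (Positivity).** Zero probabilities are not essential to Part 3. Given $\gamma<\Delta(\delta)$, perform the construction at a budget $\delta'<\delta$ with $\Delta(\delta')>\gamma$. Mixing $Q$ with the uniform law at weight $\eta$ raises each divergence by at most $-\ln(1-\eta)$, so both stay below $\delta$ for small $\eta$. By continuity, we can then replace $P_0$ by a positive product law and $P_1$ by a positive law with CMI above $\gamma$.

### B.4 Proof of Cor. 1 (Per-Step Loss)

The upper bound is Theorem 3 with $\delta=2\epsilon$.

For the lower bound, we divide the loss evenly between the two steps. Let $Z$ be constant, $X_t\in\{0,1,2\}$, $E=\mathbf 1[X_t=0]$ and $T=X_{t+1}\in\{0,1\}$. Fix $K\ge1$. Define a law $P^x$ of $(X_t,T)$ by

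$$P^x(1,1)=P^x(2,1)=x\eta,\qquad P^x(2,0)=K\eta,\qquad P^x(0,0)=1-(K+2x)\eta.$$

The model is $P^1$, and the truth is $P^0$ or $P^e$. Since $\phi(0)=\phi(e)=1$, both truths have total divergence $2\eta+O(\eta^2)$ from the model. The step generating $X_t$ contributes

$$\eta+(K+1)\,\eta\,\phi\Big(\frac{K+x}{K+1}\Big)+O(\eta^2).$$

The middle term lies in $[0,3\eta/K]$, because $\phi(y)\le(y-1)^2$ and $(x-1)^2<3$. By the chain rule, each of the two steps contributes at most $(1+3/K)\eta+O(\eta^2)$. With $\eta=\epsilon/(1+4/K)$, Assumption 1 therefore holds for small $\epsilon$.

The law $P^0$ is generated by $T=0$ and is a non-edge. Under $P^e$,

$$I=H(T)-H(T\mid E)\ge h(2e\eta)-(K+2e)\,\eta\ln2=(2e+o(1))\,\eta\ln(1/\eta).$$

A model-based rule cannot distinguish the two truths. Let $\epsilon\to0$ and then $K\to\infty$. ∎

### B.5 Proof of Cor. 2 (Exact Noise Floor)

On a non-edge, $S(Q)\le a=1-e^{-\delta}$ by B.3. Theorem 2, applied to the pair $(Q,Q)$ with budget zero, gives $I(Q)\le h(a)$. The pair $P=\mathsf C_0$, $Q=\mathsf C_a$ attains this value.

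Now suppose $I(Q)\le h(a)$, and note that $h(a)\sim\delta\ln(1/\delta)$. Taking $\Lambda=\ln(1/\delta)$ in (5) gives $V\le(1+o(1))\,\delta\ln^2(1/\delta)$. Then (4) gives

$$I(P)\le\big(1+\sqrt2+\tfrac13+o(1)\big)\,\delta\ln\tfrac1\delta,$$

where the $o(1)$ depends only on $\delta$. ∎

### B.6 Proof of Cor. 3 (Finitely Many Particles)

A non-edge has $S(Q)\le a$. A true edge has $S(Q)>a'$, by Theorem 3 with budget $\delta'$.

We use Hoeffding's bound [16, Thm. 1]. For i.i.d. variables in $[0,1]$ with mean at most $y$, the empirical mean is at least $x>y$ with probability at most $e^{-Nd(x\|y)}$. The same bound holds with all three comparisons between the means, $x$ and $y$ reversed.

Apply this to the variables $2s_Z\in[0,1]$, with $x=a+a'$ and $y=2a$ or $y=2a'$. Taylor's theorem gives $d(x\|y)\ge(x-y)^2/(2\max\{x,y\})$. Each decision is therefore wrong with probability at most

$$\exp\Big(-\frac{N(a'-a)^2}{4a'}\Big)\le\frac\alpha m.$$

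A union bound over the candidates completes the proof. ∎

### B.7 Proof of Thm. 4 (Soundness under a Uniform Oracle)

Consider the binary-input channel with output laws $\mathrm{Bern}(p)$ and $\mathrm{Bern}(q)$. Let $C(p,q)$ be its capacity. Its mutual information under a uniform input is the Jensen–Shannon divergence

$$J(p,q)=\min_r\tfrac12\big(d(p\|r)+d(q\|r)\big).$$

We use two published facts. The function $\sqrt J$ is a metric [17]. On every binary-input channel, the uniform input achieves at least a fraction $(e\ln2)/2$ of the capacity [18, 19].

**Upper bound.** On a non-edge, $v(w,x)$ does not depend on $x$. Its common value serves as $p_w$, so the candidate is excluded.

Now take any excluded candidate, and fix $w$. Choosing $r=u(w,x)$ gives $J(v(w,x),p_w)\le\epsilon_T$ for every $x$. Let $v_-$ and $v_+$ be the minimum and maximum of $v(w,\cdot)$. The triangle inequality gives $J(v_-,v_+)\le4\epsilon_T$.

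Since $h$ lies above its chord on $[v_-,v_+]$,

$$I(T;X_t\mid w)=h(\mathbb Ev)-\mathbb Eh(v)\le C(v_-,v_+)\le\frac8{e\ln2}\,\epsilon_T,$$

where the expectations are over $X_t$ given $w$. Finally, $M$ is independent of $(Z,X_t)$, so

$$I(P)\le I(T,M;X_t\mid Z)=I(T;X_t\mid Z,M)\le\frac8{e\ln2}\,\epsilon_T.$$

**Lower bound.** Let $E=X_t$ be a fair bit in both the truth and the model, with no history or mediators. Let the model predict $u=(1\pm y)/2$ for the two values of $X_t$.

Both the non-edge $v\equiv\frac12$ and the edge $v=(1\pm2y)/2$ have loss $y^2/2+O(y^3)$ in every context. We can therefore satisfy Assumption 2 for both with $y^2=(2-o(1))\,\epsilon_T$. The edge has CMI $2y^2+O(y^4)=(4-o(1))\,\epsilon_T$, and a model-based rule cannot distinguish it from the non-edge. ∎
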